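\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informal}{Theorem (informal)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Manifold-Index Model beyond the reach:\\
minimax rates and efficient learning from the medial axis}
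\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Manifold-Index Model the regression function is $F=f\circ\Pi_\M$, with $\Pi_\M$ the nearest-point projection onto an unknown $m$-dimensional manifold in $\R^D$. The known guarantees at intrinsic rates keep the predictors where this projection is continuous, typically in a tube narrower than the reach. We remove the tube. Our predictors are standard Gaussian, shifted by an arbitrary bounded random signal. Their law need not carry any information about $\M$, and $F$ jumps across the medial axis. For a $C^s$ link on a $C^\beta$ manifold we show that the minimax squared error is
\[
 n^{-2s/(2s+m)}+(D/n)^{\beta/(\beta+m)}
\]
up to logarithmic factors. If $\M$ is in general position, a polynomial-time estimator attains this rate once $n$ exceeds a polynomial in $D$. It does so for every nonconstant scalar link, in every intrinsic dimension, and under unbounded sub-Gaussian noise. It also recovers $\M$ up to translation and dilation. In high dimension, a small random perturbation puts any manifold in general position. The estimator locates the jumps of $F$ by convex programs, and uses neither gradients of the link nor inverse regression.
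\end{abstract}

\section{Introduction}\label{sec:intro}

Consider regression from $n$ independent copies of a pair
\[
 (X,Y)\in\R^D\times\R,\qquad Y=F(X)+\zeta,\qquad \E[\zeta\mid X]=0 .
\]
When $F$ is only known to be H\"older of order $s$, the optimal squared error is $n^{-2s/(2s+D)}$ \cite{Stone}. To remove this curse of dimensionality, a structural assumption must take $D$ out of the exponent, keep the sample requirement polynomial in $D$, and admit an efficient algorithm.

Wu and Maggioni \cite{WM} achieve all three when $F$ depends on $X$ through its nearest point on an unknown manifold $\M$. Their predictors lie in a tube whose radius is a fraction of the reach of $\M$. In high dimension this is a strong restriction: an isotropic displacement that fits in the tube has standard deviation at most $\operatorname{reach}/\sqrt{D-m}$ in each normal direction. Their estimator also needs a link whose differential has rank $m$ off a finite set, hence at least $m$ response components, and small bounded noise during initialization. Among the directions they leave open are scalar responses, unbounded noise, longer normal fibers, and learning without inverse regression when the normal displacement hides the geometry.

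We take up these questions together, for predictors that have unit variance in every direction while the reach is of order one. Such predictors fall on both sides of the \emph{medial axis}, the set of points with more than one nearest point on $\M$. Across this set $F$ is discontinuous.

The discontinuity changes the rate. Add to a $C^\beta$ manifold a bump of width $h$ and height $\delta=h^\beta$, pointing in an unknown direction of $\R^D$. A piece of the medial axis moves by $\delta$ and sweeps a set of probability $h^m\delta$, on which $F$ changes by order one. Finding the direction takes about $D$ observations in that set, so the finest resolvable scale satisfies
\begin{equation}\label{eq:heuristic}
 nh^m\delta\asymp D\quad\Longrightarrow\quad \delta\asymp(D/n)^{\beta/(\beta+m)} .
\end{equation}
The $h^{-m}$ unresolved bumps together cost a squared error of order $\delta$.

The discontinuity also helps. A jump compares the values of the link at two distant points of $\M$, so it reveals the position of a patch even if the link is constant on that patch. We use this to attain \eqref{eq:heuristic} in polynomial time with no condition on the differential of the link.

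\subsection{The Manifold-Index Model without a tube}

For a compact set $\M\subset\R^D$, almost every $x\in\R^D$ has a unique nearest point $\Pi_\M x$ on $\M$.

\begin{definition}
The pair $(X,Y)$ follows the \emph{Manifold-Index Model with Gaussian predictors} if
\[
 X=X_0+G,\qquad \E[Y\mid X]=F(X)=f(\Pi_\M X),
\]
where $\M\subset\R^D$ is a compact $m$-dimensional submanifold, $f:\M\to\R$, $G\sim\mathcal N(0,I_D)$, and $X_0$ is a bounded random vector independent of $G$.
\end{definition}

\paragraph{Problem statement.} \emph{Estimate $F$ from $n$ observations without knowing $\M$, $f$ or the law of $X_0$.}

\medskip
The choice $X_0=0$ is the usual Gaussian design of the multi-index literature; unlabeled data then say nothing about $\M$. The choice $X_0\in\M$ describes data on the manifold, corrupted in every coordinate by noise comparable to the reach. In both cases $X$ lies at distance about $\sqrt D$ from $\M$. For example, if $\M$ consists of the translates of a periodic template, then $\Pi_\M X$ is the translate selected by a matched filter.

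\subsection{Main result}

\begin{informal}
Let $\beta>2$ and $1\le s\le\beta$. Over $C^s$ links and $C^\beta$ manifolds of bounded size, the minimax squared prediction error is
\[
 n^{-2s/(2s+m)}+(D/n)^{\beta/(\beta+m)},
\]
up to powers of $\log n$ and constants independent of $D$. If $\M$ is in general position and $f$ is not constant, an estimator computable in polynomial time attains this rate for $n\ge CD^{k_0}$. It recovers $\M$, up to translation and dilation, with Hausdorff error $\widetilde O((D/n)^{\beta/(\beta+m)})$.
\end{informal}

The regularity used in \cite{WM} is $s=2$, $\beta=3$. There the minimax rate inside the reach is $n^{-4/(m+4)}$ \cite[Appendix~C]{WM}. Beyond the reach it becomes $n^{-3/(m+3)}$.

\subsection{Contributions}

\begin{enumerate}[(i)]
\item \emph{The minimax rate without a tube.} Theorem~\ref{thm:minimax} determines the joint dependence on $n$ and $D$, up to logarithms. Its upper bound does not need general position.
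\item \emph{An efficient estimator for scalar responses.} Theorem~\ref{thm:main} attains the rate for every $m$. The link may have any critical set and may be constant on most of $\M$.
\item \emph{Identifiability.} The function $F$ determines a manifold in general position up to a homothety, uniformly in $D$ (Lemma~\ref{lem:ident}).
\item \emph{General position is typical.} Proposition~\ref{prop:generic} obtains it from a small random perturbation of any manifold, with constants independent of $D$.
\end{enumerate}

\subsection{Context and related work}

\paragraph{Projections as inner maps.}
Regression on the projection onto a curve is studied in \cite{KKN,NSVM}, and network constructions for manifolds are given in \cite{CK,Shen}. Kokot et al.\ \cite{Kokot} propose an adaptive kernel for predictors within the reach. Saidi and Kuchibhotla \cite{SK} do not require the predictors to concentrate near the curve, but they need a smooth inner map near the query point and their rates depend on $D$ in the exponent. The closest work is \cite{WM}, from which we take the model and the three-phase plan of warm start, refinement and prediction. None of these analyses gives an intrinsic rate across the medial axis.

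\paragraph{Discontinuous regression functions.}
An unstructured $C^\beta$ jump surface in $\R^D$ is estimable at the rate $n^{-\beta/(\beta+D-1)}$ \cite{KT}. Our jump surface also has dimension $D-1$, but it is generated by an $m$-dimensional object. Chazal, Cohen-Steiner and M\'erigot \cite{CCM} proved that projections onto compact sets are $\frac12$-H\"older stable in an integral norm, with constants that depend on the dimension. Lemma~\ref{lem:margin} is a Gaussian version of their estimate that is free of $D$.

\paragraph{Gaussian multi-index models.}
A finite set $\M$ defines a multiclass linear classifier. The algorithms of \cite{DIKZ} learn such classifiers, and more general multi-index models, in time polynomial in $D$ and exponential in the number of classes or indices. Discretizing a manifold makes that number grow with the accuracy, so they give no polynomial rate here. For a fixed number of indices, \cite{DLB} determines the sample size at which the index space can be found efficiently. We place no bound on the dimension of the span of $\M$.

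\paragraph{Connections to the estimator.}
Phase~1 reduces the dimension through the gradients of a fitted polynomial, as in \cite{DKKTZ}. Phase~2 minimizes a convex loss on shrinking bands around a decision boundary, as is done for a single halfspace in \cite{ABL}. Its loss is the matching loss \cite{AHW} of a step function. General position combines quantitative forms of neighborliness \cite{KW} and of a strengthening of total skewness \cite{GT}. Recovering points from the directions between them is the subject of parallel rigidity \cite{Whiteley}.

\subsection{Organization and notation}

Section~\ref{sec:core} explains the estimator and Section~\ref{sec:theory} states the results. Appendix~\ref{app:A} proves the guarantee for the estimator, and Appendix~\ref{app:B} proves the minimax bounds.

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, $P_X$ for the law of $X$, and $\avg$ for a normalized Lebesgue integral. The $C^\alpha$ norm bounds the derivatives of order less than $\alpha$ and the H\"older constant, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest ones. Vector-valued maps are measured in Euclidean norm. We regard $\R^D$ as the subspace $\R^D\times\{0\}$ of $\R^{D+1}$.

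\section{The core idea: jumps are linear measurements of the manifold}\label{sec:core}

\subsection{Lifting the projection}

Put $\ell(q)=(q,-|q|^2/2)$ and $\bar x=(x,1)$. Then
\begin{equation}\label{eq:lift}
 \Pi_\M x=\argmax_{q\in\M}\ip{\ell(q)}{\bar x}.
\end{equation}
The maximizer is unchanged if $\ell$ is replaced by $H\ell$, where $H(a)=\lambda a+c$ with $\lambda>0$ is a \emph{homothety} of $\R^{D+1}$. We therefore estimate $\ell(\M)$ up to a homothety.

Let $a_j,a_k$ parametrize two distant patches of the lifted manifold, and let $\wh a_j,\wh a_k$ approximate them within $\delta$. For a point $x$ at which the two patches compete, let $w$ and $w'$ maximize $\ip{\wh a_j(\cdot)}{\bar x}$ and $\ip{\wh a_k(\cdot)}{\bar x}$. An error in a maximizer affects the maximum only to second order. Hence the true winner is given by the sign of
\begin{equation}\label{eq:score-intro}
 \ip{a_j(w)-a_k(w')}{\bar x},
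\end{equation}
up to the squared error in the derivatives. That error is $o(\delta)$ because $\beta>2$. Expression \eqref{eq:score-intro} is linear in the unknown patches. If the link differs between them, $Y$ is a noisy observation of its sign.

\subsection{Phase 1: a warm start from polynomial regression}

To constant accuracy, $F$ is a polynomial of bounded degree in boundedly many linear coordinates. We find a subspace that captures it, and then search a finite list of models placed in that subspace. The winner is the \emph{pilot} $(\M^0,f^0)$. The normals to the jump surfaces of $F$ are chord directions of $\M$, and these determine $\M$ up to a homothety. A pilot that predicts well must therefore have nearly the right geometry.

\subsection{Phase 2: fit the jumps, halve the error}

We cover the pilot by small patches and choose three \emph{anchor} patches with well separated link values. Each round keeps the observations in bands of width $O(\delta)$ around the current jump surfaces, and fits \eqref{eq:score-intro} by a convex program. The three jumps between anchors determine the anchors up to a homothety, just as the directions of its sides determine a triangle. Every other patch differs in link value from at least two anchors, and these two jumps locate it. The round divides $\delta$ by two. The link enters only through one constant per patch.

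\subsection{Phase 3: prediction}

The estimated patches assign $m$ coordinates to each $x$ through \eqref{eq:lift}. We regress $Y$ on these coordinates by piecewise polynomials.

\subsection{Algorithm}

\begin{center}
\fbox{\begin{minipage}{.94\linewidth}
\textbf{Algorithm 1: medial-axis regression} (exact definitions in Appendix~\ref{app:defs})
\begin{enumerate}[1.]
\item Compute the pilot, its patches $\wh a_j$, and the three anchors. Set $\delta=\delta_0$.
\item While $\delta>\delta_n$, using fresh observations:
\begin{enumerate}[(a)]
\item fit the three anchors jointly on the bands between them;
\item fit each cell of each patch on its bands with two anchors;
\item glue the cell fits into new patches $\wh a_j$, and halve $\delta$.
\end{enumerate}
\item Regress $Y$ on the patch and the coordinates that maximize $\ip{\wh a_j(w)}{\bar X}$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Assumptions and main results}\label{sec:theory}

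The \emph{model parameters} are $m\ge1$, $\beta>2$, $s\in[1,\beta]$, $K\ge2$, and a nonincreasing function $\Omega:(0,1]\to[1,\infty)$. The letter $C$ denotes positive constants that depend only on them, and never on $n$ or $D$. Subscripts such as $C_r$ indicate further dependence.

\subsection{Assumptions}

\begin{description}
\item[(A1) Geometry.] $\M\subset\{|q|\le K\}$ is a compact connected $m$-dimensional submanifold without boundary, with volume at most $K$ and reach at least $1/K$. Near each $q\in\M$ it is a graph over the ball of radius $1/(5K)$ in $T_q\M$, of a map with $C^\beta$ norm at most $K$.
\item[(A2) Sampling.] $X=X_0+G$ with $|X_0|\le K$, and $\E[e^{t\zeta}\mid X]\le e^{K^2t^2/2}$ for all real $t$.
\item[(A3) Link.] In each chart of (A1), $f$ has $C^s$ norm at most $K$.
\item[(A4) General position above a scale $\rho_0>0$.] For every $\rho\in[\rho_0,1]$:
\begin{enumerate}[(a)]
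\item Any $q_1,q_2\in\M$ with $|q_1-q_2|\ge\rho$ have a \emph{tie point}: a point $x$ equidistant from them, with $|x|\le\Omega(\rho)$ and
\[
 |x-q|^2\ge|x-q_1|^2+\Omega(\rho)^{-1}\min_{i=1,2}|q-q_i|^2\qquad(q\in\M).
\]
\item If at most six points $q_i\in\M$ are pairwise at least $\rho$ apart, $v_i\in T_{q_i}\M$ and $\sum_i\alpha_i=0$, then
\[
 \Big|\sum_i(\alpha_iq_i+v_i)\Big|\ge\Omega(\rho)^{-1}\max_i\max\{|\alpha_i|,|v_i|\}.
\]
\end{enumerate}
\item[(A5) Nonconstant link.] $\max f-\min f\ge1/K$.
\end{description}

The reach in (A1) only makes $\M$ a well embedded manifold; it does not restrict the predictors. We use its standard consequences \cite{Federer,NSW}. The manifold has diameter at least $1/C$ and is covered by $C\eps^{-m}$ balls of radius $\eps\le1$. The chart at $q$ contains all points of $\M$ within $1/C$ of $q$, and $f$ is $C$-Lipschitz for the Euclidean distance.

\subsection{The estimator used in the theorem}\label{sec:estimator}

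\paragraph{Mismatch.} Given a pilot $(\M^0,f^0)$ and a homothety $H$, let $\Delta(H)$ be the Hausdorff distance between
\[
 \{(H\ell(q),f(q)):q\in\M\}\qquad\text{and}\qquad\{(\ell(p),f^0(p)):p\in\M^0\}.
\]

\paragraph{Anchors and partners.} Let $f^0$ take its minimum, its midrange and its maximum at the \emph{anchors} $p_1,p_2,p_3$. For a small constant $r$, extend them to an $r/2$-net $p_1,\dots,p_J$ of $\M^0$ with $J\le Cr^{-m}$, and put $f_j=f^0(p_j)$. By (A5), every $j$ has two anchors $k$ with $|f_j-f_k|\ge1/(4K)$. We fix two and call them its \emph{partners}. The point $p_j$ and its partners are pairwise at least $\rho_1=1/C$ apart.

\paragraph{Patches.} Let the columns of $E_j$ be an orthonormal basis of $T_{p_j}\M^0$. A map $a$ into $\R^{D+1}$ is a \emph{$j$-graph} if $E_j^\T(a(w)-\ell(p_j))=w$. When $\Delta(H)$ is small, the sets $H\ell(\M)$ and $\ell(\M^0)$ are parametrized near $\ell(p_j)$ by $j$-graphs $a_j^H$ and $a_j^0$ (Lemma~\ref{lem:charts}). Put $B=[-r,r]^m$ and fix $\beta'$ with $2<\beta'<\min\{\beta,3\}$. A family $\wh a$ of $j$-graphs on $B$ is \emph{$\delta$-accurate for $H$} if
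\[
 \sup_B|\wh a_j-a_j^H|\le\delta,\qquad\|\wh a_j-a_j^H\|_{C^{\beta'}(B)}\le1\qquad(j\le J).
\]

\paragraph{Scales.} Refinement starts at a small constant $\delta_0$ and stops at
\begin{equation}\label{eq:deltan}
 \delta_n=\big(C_{\rm stop}D\log^2n/n\big)^{\beta/(\beta+m)} .
\end{equation}

\subsection{Results}

The three propositions below assume (A1)--(A5).

\begin{proposition}[Phase 1]\label{prop:1}
For every $\eps>0$ there are $\rho_0\in(0,\eps]$, $k_0$ and $C_\eps$ with the following property. If $n\ge C_\eps D^{k_0}$, then with probability at least $1-C/n$ the pilot satisfies (A1) and (A3)--(A5), and $\Delta(H)\le\eps$ for some homothety $H$.
\end{proposition}

\begin{proposition}[Phase 2]\label{prop:2}
Let $\rho_0\le\rho_1$, and choose $r$ and then $\delta_0$ small enough. Let $\wh a$ be $\delta$-accurate for $H$, where $\delta\le\delta_0$ and $\Delta(H)\le\sqrt{\delta_0}/2$. Suppose that a round receives two fresh blocks of at least $C_rD\delta^{-1-m/\beta}\log n$ observations. With probability at least $1-Cn^{-2}$, its output is $\delta/2$-accurate for some $H'$ with $\Delta(H')\le\Delta(H)+C\delta$. Here $C$ does not depend on $r$ or $\delta_0$.
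\end{proposition}

\begin{proposition}[Phase 3]\label{prop:3}
If $\wh a$ is $\delta_n$-accurate for $H$ and $\Delta(H)\le\sqrt{\delta_0}$, the expected squared error of Phase~3 is at most $C(\log n/n)^{2s/(2s+m)}+C\delta_n\log^{3/2}n$.
\end{proposition}

\begin{theorem}[Efficient learning beyond the reach]\label{thm:main}
There are constants $\rho_0>0$, $k_0$ and $C$, and a randomized estimator $\wh F$, all depending only on the model parameters, such that under (A1)--(A5) and for $n\ge CD^{k_0}$,
\[
 \E|\wh F(X)-F(X)|^2\le C\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+m}}+C\Big(\frac Dn\Big)^{\frac{\beta}{\beta+m}}\log^{7/2}n .
\]
With probability at least $1-C/n$, the estimator also returns a set within Hausdorff distance $\delta_n$ of $\lambda\M+c$, for some $\lambda\in[1/C,C]$ and $c\in\R^D$. Constructing and evaluating it take at most $n^C$ arithmetic operations.
\end{theorem}

\begin{theorem}[Minimax rate]\label{thm:minimax}
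Let $n\ge D$.
\begin{enumerate}[(a)]
\item There is an estimator that, under (A1)--(A3) alone, satisfies
\[
 \E|\wh F(X)-F(X)|^2\le Cn^{-\frac{2s}{2s+m}}+C(D/n)^{\frac\beta{\beta+m}}\log^{3/2}(en).
\]
\item There are $K_0,\Omega_0,D_0$, depending only on $m,s,\beta$, such that the following holds for $K\ge K_0$, $\Omega\ge\Omega_0$, $D\ge D_0$ and every $\rho_0$. With $X\sim\mathcal N(0,I_D)$ and independent noise $\zeta\sim\mathcal N(0,1)$, every estimator satisfies
\[
 \sup\E|\wh F(X)-F(X)|^2\ge C^{-1}n^{-\frac{2s}{2s+m}}+C^{-1}(D/n)^{\frac\beta{\beta+m}}\log^{-3/2}(en).
\]
The supremum is over the pairs $(\M,f)$ that satisfy (A1) and (A3)--(A5).
\end{enumerate}
\end{theorem}

\begin{proposition}[General position after a perturbation]\label{prop:generic}
Let $\M$ satisfy (A1) and let $0<\eps\le1$. There is a polynomial map $\Phi:\R^D\to\R^k$, with $k\le C$ and with norm and Lipschitz constant at most $1/2$ on $\{|q|\le K\}$, that has the following property. For a $D\times k$ matrix $U$ with orthonormal columns, the manifold $\{q+\eps U\Phi(q):q\in\M\}$ satisfies (A1) with $C$ in place of $K$. It satisfies (A4), with a function $\Omega$ depending only on $m,\beta,K,\eps$,
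\begin{enumerate}[(i)]
\item for every $\rho_0$, if $\Ran U$ is orthogonal to $\M$;
\item for any fixed $\rho_0$, with probability tending to one as $D\to\infty$, if $U$ is uniformly distributed. The convergence is uniform in $\M$.
\end{enumerate}
\end{proposition}

\paragraph{Scope of the result.}
Phase~3 does not use (A5). For a vector response it therefore suffices that one component be nonconstant. Theorem~\ref{thm:main} does not contain the theorem of \cite{WM}: the designs differ, and (A4) excludes spheres and all manifolds whose affine span has dimension below $6m+5$. The constants in Phase~1 come from a compactness argument and are not explicit. Remark~\ref{rem:necessity} gives evidence that $k_0$ must depend on the model parameters and that (A4) cannot simply be deleted.

\section{Discussion}

The reach is not needed for rates governed by the intrinsic dimension. Once the predictors cross the medial axis, the usable smoothness becomes $\min\{s,\beta/2\}$. In return, the jumps reveal the manifold through any nonconstant link. For $\beta>m$ they locate it faster than $n^{-1/2}$.

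The estimator is a theoretical construction, and its finite search is not practical. A warm start with explicit constants would be the main step towards an implementation. It would also be interesting to weaken (A4) by combining the information in the jumps with that in the gradients, and to treat $\beta\le2$, where the linearization \eqref{eq:score-intro} fails.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

\subsection{Precise definitions}\label{app:defs}

\paragraph{Constants and sample splitting.}
Phase~2 uses constants $r_*,\kappa,\Lambda,C_1,R,r,\delta_0$, fixed in this order in Appendix~\ref{app:phase2}. Each phase receives a third of the sample. The second third is cut into $2\lceil\log_2n\rceil$ blocks. Phases~1 and~3 are specified in Appendices~\ref{app:phase1} and~\ref{app:phase3}. Here we define one round of Phase~2, with input $\wh a$ and accuracy $\delta$.

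\paragraph{Bands.}
Fix $j$ and a partner $k$. Let $x_*$ be a tie point of $p_j,p_k$ for $\M^0$, and put
\[
 S=T_{p_j}\M^0+T_{p_k}\M^0+\R(p_j-p_k),\qquad x=x_*+u+\xi\quad(u\in S,\ \xi\in S^\perp).
\]
Let $\mathcal T\subset\R^{D+1}$ be the union of two sets. The first is a finite $\delta_0$-net of $\ell(\M^0)$ and of the first and second partial derivatives of $a_j^0,a_k^0$ on $\{|w|\le r_*\}$. The second consists of the values and the first and second partial derivatives of $\wh a_j,\wh a_k$ on $B$. Put $\|x\|_*=\sup_{\tau\in\mathcal T}|\ip\tau x|$.

Let $\Xi$ be the set of $\xi\in S^\perp$ with $|\xi|\le\Lambda\sqrt D$ and $|\ip\tau\xi|\le\kappa$ for all $\tau$ in a fixed $\kappa/(\Lambda\sqrt D)$-net of $\mathcal T$. Then $\|\xi\|_*\le2\kappa$ on $\Xi$. For $z=(w,w')\in B^2$ put
\[
 N(z)=\big[D\wh a_j(w),\ D\wh a_k(w'),\ \wh a_j(w)-\wh a_k(w')\big],\qquad L(z)=\Ran N(z).
\]
The \emph{band} of $(j,k)$, of half-width $b$, consists of the $x$ with $\xi\in\Xi$ such that
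\begin{equation}\label{eq:band}
 N(z)^\T\bar x=(0,\dots,0,t)\qquad\text{for some }z\in B^2,\ |t|\le b .
\end{equation}
By Lemma~\ref{lem:band}, $x$ determines $(z,t)$. For a pair of maps $g=(g_j,g_k)$, define on the band the score and the loss
\[
 \sigma_g(x)=\ip{g_j(w)-g_k(w')}{\bar x},\qquad
 \mathcal L_g(x,y)=(\sigma_g(x))_+-\frac{y-f_k}{f_j-f_k}\,\sigma_g(x).
\]
The loss is convex in $g$, and $\sigma_{\wh a}=t$.

\paragraph{Fits.}
Partition $B$ into cubic cells $I$ of side $h\in[\frac12,1]\cdot(r\delta)^{1/\beta}$. Let $\mathcal P_{j,I}(R)$ be the convex set of polynomial $j$-graphs of degree less than $\beta$ that are within $R\delta$ of $\wh a_j$ on a regular grid in $I$ with $\lceil\beta\rceil$ nodes per side.
\begin{enumerate}[(a)]
\item On the first block, minimize the total loss in the bands $(1,2)$, $(2,3)$, $(3,1)$ over the maps $g_1,g_2,g_3$ with $g_j|_I\in\mathcal P_{j,I}(2)$ for every $I$.
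\item On the second block, for each $j\le J$ and each $I$, minimize over $g_{j,I}\in\mathcal P_{j,I}(R)$ the total loss in the two bands $(j,k)$ of its partners, restricted to $w\in I$. The partner maps $g_k$ are those found in (a).
\item Output $\wh a_j^{\rm new}=\sum_I\chi_Ig_{j,I}$. Here $(\chi_I)$ is a partition of unity on $B$, subordinate to the doubled cells, whose derivatives of order $l\le3$ are $O(h^{-l})$.
\end{enumerate}

\subsection{Tools}

Call a subset of a Euclidean space \emph{thin} if it lies in $\{|\tau|\le C\}$ and is covered by $(C/\eps)^C$ balls of radius $\eps$, for all $\eps\le1$. H\"older images of bounded subsets of $\R^m$ are thin. So are subsets, orthogonal projections, difference sets and bounded unions of thin sets. In particular $\M$ and $\mathcal T$ are thin.

\begin{lemma}[Gaussian suprema]\label{lem:gauss}
Let $\mathcal T$ be a thin set.
\begin{enumerate}[(a)]
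\item If $|\tau|\le\delta\le1$ on $\mathcal T$, then $\sup_{\mathcal T}|\ip\tau G|\le C\delta\sqrt{\log(e/\delta)}$, both in expectation and with probability at least $1-\delta$.
\item For $|x|\le A$ and $\eps>0$, the probability that $\sup_{\mathcal T}|\ip\tau{G-x}|\le\eps$ is at least $1/C_{A,\eps}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Dudley's bound and Gaussian concentration. For (b), let $P$ project onto the span of a $\delta$-net of $\mathcal T$. For $\delta$ small in terms of $A$ and $\eps$, part (a) gives $\sup|\ip{(I-P)\tau}{G-x}|\le\eps/2$ with probability at least $1/2$. The event $|P(G-x)|\le\eps/C$ is independent of this one and involves boundedly many coordinates.
\end{proof}

\begin{lemma}[Stability of the projection]\label{lem:margin}
Assume (A1) and (A2). Let $\wh A\subset\R^{D+1}$ be compact, thin, and within Hausdorff distance $\delta\le1$ of $\ell(\M)$. Let $\wh q(x)\in\M$ be a measurable choice such that $\ell(\wh q(x))$ is within $\delta$ of a maximizer of $\ip\cdot{\bar x}$ on $\wh A$. Then
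\[
 \E|\wh q(X)-\Pi_\M X|^2\le C\delta\log^{3/2}(e/\delta).
\]
\end{lemma}
\begin{proof}
We may assume that $\delta$ is small. Condition on $X_0$, and write $Q=\Pi_\M X$ and $\phi(G)=\max_{q\in\M}\ip{\ell(q)}{\bar X}$. Apply Lemma~\ref{lem:gauss}(a) to the differences $a-\ell(q)$, $a\in\wh A$, $q\in\M$, of norm at most $\delta$. On an event $\mathcal E$ of probability at least $1-\delta$,
\[
 \ip{\ell(\wh q)}{\bar X}\ge\phi(G)-t,\qquad t=C\delta\sqrt{\log(e/\delta)} .
\]
Let $G'$ be an independent copy of $G$ and let $\theta>0$. Testing the maximum at $Q$ and at $\wh q$ gives
\[
 \phi(G+\theta G')-\phi(G)-\theta\ip{G'}Q\ge\big(\theta\ip{G'}{\wh q-Q}-t\big)_+\mathbf 1_{\mathcal E}.
\]
The left side has mean
\[
 \E\phi(\sqrt{1+\theta^2}\,G)-\E\phi(G)\le\tfrac12\theta^2\,\E\max_{q\in\M}\ip Gq\le C\theta^2 .
\]
Take $\theta=t/u$. On $\mathcal E\cap\{|\wh q-Q|\ge u\}$, the right side has conditional mean at least $t/C$ given $G$. This event therefore has probability at most $Ct/u^2$. Integrating $2u\min\{1,Ct/u^2\}$ over $0\le u\le2K$, and adding $4K^2\delta$ for $\mathcal E^c$, proves the lemma.
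\end{proof}

We use two standard bounds for least squares on $n$ observations, with errors measured in $L^2(P_X)$.
\begin{description}
\item[(LS1)] Over a linear space of dimension $d$, the fit truncated at $\pm K$ has expected squared error at most $Cd\log(en)/n$ plus eight times the squared approximation error \cite[Theorem~11.3]{GKKW}.
\item[(LS2)] Over a finite family $\mathcal H$ of functions bounded by $K$, with probability at least $1-Ce^{-t}$ the squared error is at most $C(\log|\mathcal H|+t)/n$ plus $C$ times the squared approximation error. This follows from Bernstein's inequality and a union bound.
\end{description}
By Jensen's inequality, $\varrho=dP_X/d\gamma$ satisfies $\int\varrho^2d\gamma\le e^{K^2}$ and $\int\varrho^{-1}d\gamma\le e^{K^2}$. Hence
\begin{equation}\label{eq:norms}
 C^{-1}\|\psi\|_{L^1(\gamma)}\le\|\psi\|_{L^2(P_X)}\le C\|\psi\|_{L^4(\gamma)} .
\end{equation}

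\subsection{Phase 1: proof of Proposition~\ref{prop:1}}\label{app:phase1}

Let $\mathcal G(\rho_0)$ be the class of pairs $(\M,f)$, in any ambient dimension, that satisfy (A1) and (A3)--(A5). In this subsection $\|\cdot\|$ is the norm of $L^2(\gamma)$. The proposition follows by taking $\rho_0=\eps'$ from the first lemma below and applying the second.

\begin{lemma}[Identifiability]\label{lem:ident}
For every $\eps>0$ there is $\eps'\in(0,\eps]$, independent of $D$, with the following property. If two members $(\M,f)$ and $(\M^0,f^0)$ of $\mathcal G(\eps')$ in $\R^D$ satisfy $\|F-F^0\|\le\eps'$, then $\Delta(H)\le\eps$ for some homothety $H$.
\end{lemma}
\begin{proof}
Suppose there are counterexamples $(\M_i,f_i)$, $(\M_i^0,f_i^0)$ in $\R^{D_i}$ with $\eps_i'\to0$.

\emph{Passing to a limit.} Choose a basis of $\R^{D_i}$ by applying Gram--Schmidt to successive $2^{-l}$-nets of $\M_i\cup\M_i^0$. In these coordinates all the manifolds lie in one compact subset of the space $\mathbb H$ of square-summable sequences. Along a subsequence, the graphs of $f_i$ and $f_i^0$ converge in Hausdorff distance. The limits are graphs of nonconstant Lipschitz functions $f,f^0$ on compact connected sets $\M,\M^0\subset\mathbb H$.

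By (A4)(b), any six or fewer distinct points of $\M$ are affinely independent. By (A4)(a) and weak compactness of the tie points, any two points of $\M$ are exactly the nearest points of some $x\in\mathbb H$. The same holds for $\M^0$. Moreover,
\begin{equation}\label{eq:star}
 \text{every $x\in\mathbb H$ has nearest points $q\in\M$ and $p\in\M^0$ with $f(q)=f^0(p)$.}
\end{equation}
To see this, fix $\eta>0$. By Lemma~\ref{lem:gauss}(b), $|\ip{G-x}{\cdot}|\le\eta$ on $\M_i\cup\M_i^0$ with probability bounded below in $i$. For large $i$, some such $G$ also has $|F_i(G)-F_i^0(G)|\le\eta$. Take limits of its nearest points as $i\to\infty$ and $\eta\to0$.

\emph{Chords.} Let $q_1,q_2\in\M$ have $f(q_1)\ne f(q_2)$. Put $e=q_1-q_2$, and let $x$ have exactly these nearest points on $\M$. Let $A$ be the set of nearest points of $x$ on $\M^0$, and $A_v$ the set of maximizers of $\ip v\cdot$ on $A$. If $\ip ve>0$ and $t\downarrow0$, the nearest points of $x+tv$ on $\M$ tend to $q_1$, while those on $\M^0$ accumulate in $A_v$. By \eqref{eq:star}, $f^0$ takes the value $f(q_1)$ on $A_v$. Likewise it takes the value $f(q_2)$ on $A_v$ if $\ip ve<0$.

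Let $y$ be a point of largest norm in the projection of $A$ onto $e^\perp$. Then $A_y\subset y+\R e$. Take $v=y\pm te$ and let $t\downarrow0$. We obtain $q_1',q_2'\in A_y$ with $f^0(q_i')=f(q_i)$, where $q_1'$ maximizes $\ip e\cdot$ on $A_y$. Thus $q_1'-q_2'=\lambda e$ with $\lambda>0$. Both lifted chords are orthogonal to $\bar x$, so their last coordinates are in the same ratio:
\begin{equation}\label{eq:chord}
 \ell(q_1')-\ell(q_2')=\lambda\big(\ell(q_1)-\ell(q_2)\big).
\end{equation}
Fix one such chord of $\M^0$ for each unordered pair $\{q_1,q_2\}$.

\emph{Triangles.} Let $q_1,q_2,q_3$ have distinct link values. Their three chords sum to zero. By \eqref{eq:chord}, a positive combination of the three associated chords of $\M^0$ vanishes. This is an affine relation among at most six points of $\M^0$, so it is trivial. Endpoints with different link values are distinct. Hence the two endpoints with value $f(q_i)$ coincide, and the three ratios $\lambda$ agree. One homothety $H$ therefore maps the three lifted chords to their associated chords.

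Fix such a triple, which exists by connectedness. Any $q\in\M$ has a link value different from those of two of its points, say $q_1$ and $q_2$. The homothety of $(q,q_1,q_2)$ agrees with $H$ at two points, so it equals $H$. Thus $H$ maps $\ell(\M)$ into $\ell(\M^0)$ and preserves link values.

By symmetry, some homothety $H'$ does the same in the other direction. The composition $H'H$ maps the chord of $(q_1,q_2)$ to a parallel chord of $\M$ with the same link values. By affine independence the two chords coincide. Hence $H'H$ is the identity and $\Delta(H)=0$ for the limit models. Projecting the translation part of $H$ onto $\R^{D_i+1}$ gives homotheties for the counterexamples whose mismatch tends to zero, a contradiction.
\end{proof}

\begin{lemma}[Learning to constant accuracy]\label{lem:pilot}
Fix $\eps',\rho_0>0$. There are $k_0$, $C'$ and a polynomial-time procedure such that, for $(\M,f)\in\mathcal G(\rho_0)$ and $n\ge C'D^{k_0}$, the procedure returns $(\M^0,f^0)\in\mathcal G(\rho_0)$ with $\|F^0-F\|\le\eps'$, with probability at least $1-C/n$. The output is a rotated copy of a member of a finite list that does not depend on $n$ or $D$.
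\end{lemma}
\begin{proof}
Let $\eta>0$ be a small constant. Replace $\ell(\M)$ by a fine net. Round the coordinates of the net in an orthonormal basis of its span, and round the link values. By Lemma~\ref{lem:margin}, $F$ is within $\eta^2/2$ in $L^4(\gamma)$ of a rotated copy of one of finitely many functions of boundedly many variables. Polynomials are dense in $L^4(\gamma)$. So there is $k=k(\eta)$ such that $F$ is within $\eta^2$ in $L^4(\gamma)$ of a polynomial $P_0$ of degree at most $k$, depending only on a subspace $U$ of dimension at most $k$.

\emph{A subspace.} On a block of $n/(C\log n)$ observations, fit polynomials of degree at most $k$ by truncated least squares. Estimate the Hermite coefficients of the result, up to degree $k$, from $n$ simulated Gaussian points, and let $P$ be the polynomial with these coefficients. Take $k_0=k+1$. By (LS1), \eqref{eq:norms} and Markov's inequality, with probability at least $1/2$ we have $\|P-F\|+\|P-P_0\|\le C\eta$.

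In that case $\Gamma=\int\nabla P\,\nabla P^\T d\gamma$ has trace at most $k\|P\|^2\le Ck$. Let $V$ be spanned by its leading $k'=\lceil k^2/\eta^2\rceil$ eigenvectors. Then $\Gamma\preceq C\eta^2/k$ on $V^\perp$. Write $\E_V$ for Gaussian conditional expectation given the projection onto $V$. The Gaussian Poincar\'e inequality on $(U+V)\cap V^\perp$, which has dimension at most $k$, gives $\|\E_{U+V}P-\E_VP\|\le C\eta$. Also $\|P-\E_{U+V}P\|\le\|P-P_0\|$. Therefore $\|F-\E_VF\|\le C_0\eta$ for a constant $C_0$.

\emph{A finite list.} Consider all members of $\mathcal G(\rho_0)$ with $\|F-\E_{\R^{k'}}F\|\le C_0\eta$, where $\R^{k'}$ is spanned by the first $k'$ coordinates. Each function $\E_{\R^{k'}}F$ is within $\eta^2$ of a polynomial of bounded norm and degree in $k'$ variables. So finitely many of these members form a $C\eta$-net for all of them. Let $D'\ge k'$ bound their ambient dimensions. If $D\ge D'$, extend an orthonormal basis of $V$ to one of $\R^D$ and embed the listed models accordingly. One of them is then within $C\eta$ of $F$. For the finitely many $D<D'$, use instead a finite $C\eta$-net of the members of $\mathcal G(\rho_0)$ in $\R^D$.

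\emph{Selection.} Repeat on $\lceil\log_2n\rceil$ blocks and pool the candidates. On a further block, select one by least squares, evaluating each through its finite approximation from the first paragraph. By (LS2) and \eqref{eq:norms}, the winner is within $C\eta^{1/4}$ of $F$ with probability at least $1-C/n$. Choose $\eta$ so that this is at most $\eps'$.
\end{proof}

\subsection{Phase 2: proof of Proposition~\ref{prop:2}}\label{app:phase2}

In this subsection $C$ does not depend on $r$, $\delta_0$ or $\delta$. We write $o(1)$ for a quantity that is made arbitrarily small by choosing first $r$ and then $\delta_0$ small, uniformly in $\delta\le\delta_0$, in $D$ and in the model. A homothety is \emph{admissible} if $\Delta(H)\le\sqrt{\delta_0}$.

\subsubsection{Coordinates on a band}

\begin{lemma}[Charts]\label{lem:charts}
For a small constant $r_*$ and every admissible $H$, there are $j$-graphs $a_j^H$ on $\{|w|\le r_*\}$, with values in $H\ell(\M)$, such that $\|a_j^H\|_{C^\beta}\le C$ and $|a_j^H-a_j^0|\le C\Delta(H)$. The image of $a_j^H$ contains every point of $H\ell(\M)$ whose first $D$ coordinates are within $r_*$ of $p_j$. The sets $a_j^H(B)$ cover $H\ell(\M)$.
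\end{lemma}
\begin{proof}
Write $\Delta=\Delta(H)$. Comparing diameters shows that $H$ has ratio in $[1/C,C]$, and then its translation part is bounded. So the projection $\widetilde\M$ of $H\ell(\M)$ onto $\R^D$ satisfies (A1) with a constant $C$. Choose $\tilde p\in\widetilde\M$ within $\Delta$ of $p_j$. Comparing second-order expansions at distance $\sqrt\Delta$ shows that $T_{\tilde p}\widetilde\M$ and $T_{p_j}\M^0$ make an angle at most $C\sqrt\Delta$. The inverse function theorem rewrites the chart at $\tilde p$ as a $C^\beta$ graph over $T_{p_j}\M^0$. The last coordinate is a quadratic function of the others. Each $a_j^H(w)$ is within $\Delta$ of some $a_j^0(w')$ with $|w'-w|\le\Delta$, which gives the distance bound. The cubes cover because the $p_j$ form an $r/2$-net.
\end{proof}

By interpolation, $\|a_j^H-a_j^0\|_{C^{\beta'}}=o(1)$. If $H$ is admissible and $|\wh a_j-a_j^H|\le C\delta$, then interpolation with the $C^{\beta'}$ bound also gives
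\begin{equation}\label{eq:interp}
 \sup_B\|D(\wh a_j-a_j^H)\|\le C_r\delta^{1-1/\beta'},\qquad\|\wh a_j-a_j^0\|_{C^2(B)}=o(1).
\end{equation}
For $w_i\in B$, abbreviate $A_i=\wh a_i(w_i)$ and $T_i=\Ran D\wh a_i(w_i)$. These are $o(1)$ perturbations of the lifted pilot data at $p_i$. So by (A4)(b), if $i$ runs over an index and its partners,
\begin{equation}\label{eq:indep}
 \Big|\sum_i(\alpha_iA_i+v_i)\Big|\ge C^{-1}\max_i\max\{|\alpha_i|,|v_i|\}\qquad\Big(v_i\in T_i,\ \sum_i\alpha_i=0\Big).
\end{equation}
Since $E_j^\T D\wh a_j$ is the identity, we also have
\begin{equation}\label{eq:transverse}
 |v|\le C\dist(v,T_j)\qquad\text{whenever }E_j^\T v=0 .
\end{equation}

Fix a pair $(j,k)$ and put $c_0=1/(2\Omega(\rho_1))$. By (A4)(a), after decreasing $r_*\le1$, the pilot has two properties.
\begin{description}
\item[(P1)] The functions $\ip{a_j^0(\cdot)}{\bar x_*}$ and $\ip{a_k^0(\cdot)}{\bar x_*}$ have Hessians at most $-c_0$ on $\{|w|\le r_*\}$.
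\item[(P2)] If $p\in\M^0$ is at least $r_*/2$ from both $p_j$ and $p_k$, then $\ip{\ell(p)}{\bar x_*}\le\ip{\ell(p_j)}{\bar x_*}-c_0r_*^2/4$.
\end{description}
We choose $\kappa$ so that the terms $O(\kappa)$ below, whose constants do not depend on $\kappa$, are less than $c_0r_*^2/100$. By Lemma~\ref{lem:gauss}(b) and Markov's inequality, we can then choose $\Lambda$ so that $\PP\{\xi(X)\in\Xi\}\ge1/C$. Let $\mu$ be the law of $\xi(X)$ conditioned on $\Xi$. Let $\nu$ be the product of the uniform law on $[-b,b]$ and $\mu$. Throughout, $\delta\le b\le C\delta$.

\begin{lemma}[Band coordinates]\label{lem:band}
Equation \eqref{eq:band} defines a bijection $(z,t,\xi)\mapsto x$ from $B^2\times[-b,b]\times\Xi$ onto the band. On the band, $|u|+\|x-x_*\|_*=O(\kappa)$. In these coordinates $P_X$ is within a factor $C$ of $dz\,dt\,\mu(d\xi)$. For fixed $z$ and $v\in\R^{D+1}$,
\begin{equation}\label{eq:linear}
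 \ip v{\bar x}=\alpha t+W(\xi),
\end{equation}
where $\alpha$ and $W$ are linear in $v$ and $|\alpha|\le C|v|$. Under $\mu$, the variable $W$ has sub-Gaussian norm at most $C|v|$, and
\begin{equation}\label{eq:smallball}
 \mu\{|W|<\eps\dist(v,L(z))\}\le C\eps\qquad(\eps>0).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:interp}, $N(z)=N^0+o(1)$, where $N^0=[Da_j^0(0),Da_k^0(0),\ell(p_j)-\ell(p_k)]$. We have $(N^0)^\T\bar x_*=0$. By (A4)(b), the first $D$ rows of $N^0$ form a well conditioned basis of $S$. So $N(z)^\T$ is invertible on $S$ with bounded inverse. Thus \eqref{eq:band} has a unique solution $u$, and $|u|\le C(b+o(1)+\|\xi\|_*)=O(\kappa)$.

By (P1), the Hessians $\mathcal H_j,\mathcal H_k$ of $\ip{\wh a_j(\cdot)}{\bar x}$ and $\ip{\wh a_k(\cdot)}{\bar x}$ have eigenvalues in $[-C,-c_0/2]$ throughout $B$. Hence $w$ and $w'$ are their unique critical points, and the parametrization is injective. Differentiating \eqref{eq:band} at fixed $\xi$ gives
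\[
 N(z)^\T du=(-\mathcal H_j\,dw,\ -\mathcal H_k\,dw',\ dt).
\]
So the Jacobian of $(z,t)\mapsto u$ lies in $[1/C,C]$ in absolute value. Given $\xi$, the law of $u$ is a mixture of standard Gaussians on $S$ with bounded means. Its density is bounded above and below on bounded sets. This proves the comparison of measures.

Finally, write $v=N(z)y+v^\circ$ with $v^\circ\perp S$. Then $|y|+|v^\circ|\le C|v|$ and $|v^\circ|\ge\dist(v,L(z))$. Formula \eqref{eq:linear} holds with $\alpha$ the last entry of $y$ and $W=\ip{v^\circ}{\bar x}$, which does not depend on $u$. Given $X_0$, the variable $\ip{v^\circ}{\bar X}$ is Gaussian, and the sum of its absolute mean and its standard deviation is comparable to $|v^\circ|$. This gives the tail and small-ball bounds. Conditioning on $\Xi$ multiplies probabilities by at most $C$.
\end{proof}

Call a pair $g$ \emph{close} if $|g_i-\wh a_i|\le b/C_1$ for $i=j,k$. By \eqref{eq:linear}, at fixed $z$ its score is
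\begin{equation}\label{eq:scoreform}
 \sigma_g=(1+O(b))\,t+W_g(\xi).
\end{equation}
We fix $C_1$ so large that $\mu\{|W_g|>b/4\}\le1/8$. For two pairs $g,g'$ put
\[
 d_{g,g'}(z)=\dist\big((g_j-g_j')(w)-(g_k-g_k')(w'),\ L(z)\big).
\]

\begin{lemma}[Different scores disagree]\label{lem:disagree}
If $g,g'$ are close and $d=d_{g,g'}(z)\ge Cb^2$, then at this $z$,
\[
 \nu\{\sigma_g\sigma_{g'}<0,\ |\sigma_g|\ge d/C\}\ge d/(Cb).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:smallball}, with $\mu$-probability at least $1/2$ we have $|W_g|,|W_{g'}|\le b/4$ and $|W_g-W_{g'}|\ge d/C$. The scores are increasing affine functions of $t$, with zeros $-W_g+O(b^2)$ and $-W_{g'}+O(b^2)$. These zeros lie in $[-b,b]$ and are at least $d/(2C)$ apart. The event occurs on the half of the interval between them that is farther from the zero of $\sigma_g$.
\end{proof}

\begin{lemma}[The response reports the sign of the true score]\label{lem:labels}
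Let $H$ be admissible and let $a=(a_j^H,a_k^H)$ be close. For every $z$, with $\nu$-probability $1-o(1)$,
\[
 F(x)=f_k+(f_j-f_k)\mathbf 1\{\sigma_a(x)>0\}+o(1).
\]
\end{lemma}
\begin{proof}
Consider the points of $H\ell(\M)$ and the first and second derivatives of $a_j^H,a_k^H$ on $\{|w|\le r_*\}$. Each of these vectors $\tau$ is within $o(1)$ of a vector of $\mathcal T$, and the differences form a thin set. By Lemma~\ref{lem:gauss}(a), with probability $1-o(1)$ all of them satisfy $|\ip\tau{x-x_*}|=O(\kappa)$. We work on this event.

By (P1), the functions $V_i=\ip{a_i^H(\cdot)}{\bar x}$, $i=j,k$, have Hessians at most $-c_0/2$ on $\{|w|\le r_*\}$. By (P2), every point of $H\ell(\M)$ outside these two charts has value below $V_j(0)$. So $H\ell(\Pi_\M x)$ is the maximizer of whichever $V_i$ has the larger maximum.

Put $e=|\nabla V_j(w)|+|\nabla V_k(w')|$. By strong concavity, the two maximizers are within $Ce$ of $w$ and $w'$, and
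\[
 |\max V_j-\max V_k-\sigma_a(x)|\le Ce^2 .
\]
By \eqref{eq:band}, $\nabla V_j(w)=D(a_j^H-\wh a_j)(w)^\T\bar x$, and likewise for $k$. Equations \eqref{eq:interp} and \eqref{eq:linear} give $\int e^2d\nu\le C_r\delta^{2-2/\beta'}=o(1)\,b$, because $\beta'>2$. On the other hand, \eqref{eq:scoreform} gives $\nu\{|\sigma_a|\le\eps b\}\le C\eps$. Hence with probability $1-o(1)$ we have $e=o(1)$, and the sign of $\sigma_a$ identifies the winning chart $i$. Then $H\ell(\Pi_\M x)$ is within $o(1)$ of $\ell(p_i)$. Admissibility and the Lipschitz bound on $f^0$ give $F(x)=f_i+o(1)$.
\end{proof}

\subsubsection{The convex fits}

Let $\wh a$ be $\delta$-accurate for $H$. On each cell, $a_j^H$ is within $Ch^\beta\le Cr\delta$ of its Taylor polynomial, which is a $j$-graph and so belongs to $\mathcal P_{j,I}(2)$. Norms on polynomials are equivalent, with constants that do not depend on the dimension of the values, as one sees by testing against unit vectors. Hence every member of $\mathcal P_{j,I}(R)$, $R\ge2$, is within $C_2R\delta$ of $\wh a_j$ on $I$. We set $b=C_1C_2R\delta$, so that all feasible pairs are close.

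\begin{lemma}[Accuracy of a fit]\label{lem:fit}
Consider one of the problems (a) or (b) of Appendix~\ref{app:defs}, with the block size of Proposition~\ref{prop:2}. Let $a$ be the patches of an admissible homothety, and suppose that they are close. Suppose also that some feasible $g^*$ satisfies $\avg|g_i^*-a_i|=o(1)\delta$ for every map in the problem, including the frozen ones. Then with probability at least $1-n^{-3}$ the minimizer $g$ satisfies
\[
 \avg_z d_{g,a}(z)=o(1)\,\delta
\]
on each band of the problem. The average is over $B^2$ in (a), and over $I\times B$ in (b).
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:band}, the regions used in the problem have probabilities comparable to $\mathsf p=r^{2m}b$ in (a), and to $\mathsf p=r^mh^mb$ in (b). The number of unknowns is at most $d_0=CD(r/h)^m$ in (a), and $d_0=CD$ in (b). On a band, the loss is a product of sub-Gaussian variables and has sub-exponential norm at most $Cb$.

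Let $n'$ be the block size. Apply Bernstein's inequality on an $n^{-C}$-net of the feasible set, which has $n^{Cd_0}$ points. Between net points use $|\bar x|\le C\sqrt D$ and the event that all $|Y_i|\le n$. With the stated probability, the mean empirical loss differs from its expectation, uniformly in $g$, by at most
\[
 Cb\Big(\sqrt{\mathsf p\,d_0\log n/n'}+d_0\log n/n'\Big)\le r\,\mathsf p\,b .
\]
The last inequality holds because $n'\ge C_rD\delta^{-1-m/\beta}\log n$. So the expected loss of the minimizer exceeds that of $g^*$ by at most $o(1)\mathsf pb$.

For any feasible $g$, almost surely on the band,
\[
 \E[\mathcal L_g\mid X]=|\sigma_g|\mathbf 1\{\sigma_g\sigma_a<0\}+\Big(\mathbf 1\{\sigma_a>0\}-\frac{F-f_k}{f_j-f_k}\Big)\sigma_g .
\]
The second term integrates to $o(1)\mathsf pb$, by Lemma~\ref{lem:labels} and the Cauchy--Schwarz inequality. For $g^*$, the first term is at most $|\sigma_{g^*}-\sigma_a|$, which integrates to $o(1)\mathsf pb$ by \eqref{eq:linear}. So the first term also integrates to $o(1)\mathsf pb$ for the minimizer, on each band. By Lemma~\ref{lem:disagree}, that integral is at least $\mathsf p(\avg d_{g,a}^2-Cb^4)/(Cb)$. Thus $\avg d_{g,a}^2=o(1)b^2$.
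\end{proof}

\subsubsection{From jumps to patches}

\paragraph{The anchors.}
Apply Lemma~\ref{lem:fit} to problem (a), with $a=a^H$ and with its Taylor polynomials as $g^*$. Put $\theta_j=g_j-a_j^H$. Then $|\theta_j|\le C\delta$, with $C$ independent of $R$. For $\mathbf w=(w_1,w_2,w_3)\in B^3$, let $e(\mathbf w)$ be the sum of the three distances $d_{g,a}$. We have $\avg e=o(1)\delta$.

Projecting onto the three spaces $L$, write for $(j,k)=(1,2),(2,3),(3,1)$
\[
 \theta_j(w_j)-\theta_k(w_k)=\lambda_{jk}(A_j-A_k)+v_{jk}-v_{kj}+O(e),\qquad v_{jk}\in T_j,\ v_{kj}\in T_k .
\]
By \eqref{eq:indep}, all coefficients are $O(\delta)$. The left sides sum to zero. So by \eqref{eq:indep} again, up to $O(e)$ the three $\lambda_{jk}$ agree and $v_{jk}$ depends only on $j$. With $\lambda=\lambda_{12}$ and $c=\theta_1(w_1)-\lambda A_1-v_{12}$, we obtain $|\lambda|+|c|\le C\delta$ and
\begin{equation}\label{eq:rigid}
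 \dist\big(\theta_j(w_j)-\lambda A_j-c,\ T_j\big)\le Ce(\mathbf w)\qquad(j=1,2,3).
\end{equation}

The pair $(\lambda,c)$ depends on $\mathbf w$, but only slightly. Suppose that $\mathbf w$ and $\mathbf w'$ share two coordinates. Subtract \eqref{eq:rigid} for the two triples at each shared coordinate, and then subtract the two results. By \eqref{eq:indep}, the two pairs $(\lambda,c)$ differ by $O(e(\mathbf w)+e(\mathbf w'))$.

By Fubini's theorem, there is $\mathbf w^0$ at which $e$ and its three averages over a single coordinate sum to at most $4\avg e$. Fix the pair $(\lambda,c)$ of $\mathbf w^0$. Varying one coordinate at a time, we get
\begin{equation}\label{eq:rigid2}
 \avg_{w\in B}\dist\big(\theta_j-\lambda\wh a_j-c,\ T_j\big)=o(1)\delta\qquad(j=1,2,3).
\end{equation}

Put $H'=(1+\lambda)H+c$. Then $\Delta(H')\le\Delta(H)+C\delta$, so $H'$ is admissible. For every $j\le J$ and $w\in B$ we have $a_j^{H'}(w)=(1+\lambda)a_j^H(\tilde w)+c$ with $|\tilde w-w|\le C\delta$. Thus
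\[
 a_j^{H'}(w)=a_j^H(w)+\lambda\wh a_j(w)+c+D\wh a_j(w)(\tilde w-w)+o(1)\delta .
\]
In particular $|a_j^{H'}-\wh a_j|\le(R-1)\delta$ for a constant $R\ge2$, and this is how we fix $R$. Combining the expansion with \eqref{eq:rigid2} and \eqref{eq:transverse} gives
\begin{equation}\label{eq:anchors}
 \avg_B|g_k-a_k^{H'}|=o(1)\delta\qquad(k=1,2,3).
\end{equation}

\paragraph{The other patches.}
Condition on the first block, and fix $j$ and $I$. The Taylor polynomial of $a_j^{H'}$ on $I$ is feasible for problem (b). Together with \eqref{eq:anchors}, this lets us apply Lemma~\ref{lem:fit} with $a=a^{H'}$. Put $v=g_{j,I}-a_j^{H'}$. For both partners $k$, the lemma and \eqref{eq:anchors} give
\[
 \avg_{w\in I,\ w_k\in B}\dist\big(v(w),\ T_j+T_k+\R(A_j-A_k)\big)=o(1)\delta .
\]
Subtract the two resulting representations of $v(w)$ and apply \eqref{eq:indep}. This shows that $\dist(v(w),T_j)$ is at most $C$ times the sum of the two distances. By \eqref{eq:transverse}, $\avg_I|v|=o(1)\delta$. There are at most $Ch^{-m}\le Cn$ pairs $(j,I)$, so this holds for all of them with probability at least $1-Cn^{-2}$.

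\paragraph{Gluing.}
The map $v$ is a polynomial minus a Taylor remainder of $a_j^{H'}$. By equivalence of norms, $|v|=o(1)\delta$ on the doubled cell. Its H\"older seminorm of each order $l\le\beta'$ there is at most $C\delta h^{-l}$. Therefore
\[
 \sup_B|\wh a_j^{\rm new}-a_j^{H'}|=o(1)\delta,\qquad
 \|\wh a_j^{\rm new}-a_j^{H'}\|_{C^{\beta'}(B)}\le C\delta h^{-\beta'}\le C_r\delta^{1-\beta'/\beta}.
\]
The new maps are $j$-graphs. Choose $r$ and then $\delta_0$ so that the two bounds are at most $\delta/2$ and $1$. This proves Proposition~\ref{prop:2}.\qed

\subsection{Phase 3: proof of Proposition~\ref{prop:3}}\label{app:phase3}

From now on $r$ is fixed. Let $(\wh\jmath(x),\wh w(x))$ maximize $\ip{\wh a_j(w)}{\bar x}$ over $j\le J$ and over $w$ in a grid of mesh $\delta_n$ in $B$. Partition $B$ into cubes of side comparable to $h_n=(\log n/n)^{1/(2s+m)}$. The estimator $\wh F$ is the truncated least-squares fit, on the last third of the sample, over functions that are polynomials of degree less than $s$ in $\wh w$ for each patch and cube.

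Define $\wh q(x)\in\M$ by $H\ell(\wh q)=a^H_{\wh\jmath}(\wh w)$. The image under $H^{-1}$ of the points $\wh a_j(w)$ on the grid is thin, and lies within Hausdorff distance $C\delta_n$ of $\ell(\M)$. By Lemma~\ref{lem:margin},
\[
 \E|f(\wh q(X))-F(X)|^2\le C\delta_n\log^{3/2}n .
\]
Since $s\le\beta$, the link has bounded $C^s$ norm in the coordinates of each $a_j^H$. So $f(\wh q(\cdot))$ is uniformly within $Ch_n^s$ of the fitting space, whose dimension is at most $Ch_n^{-m}$. The proposition follows from (LS1).\qed

\subsection{Completion of the proof}

Apply Proposition~\ref{prop:1} with $\eps=\delta_0/C\le\rho_1$. This fixes $\rho_0$ and $k_0$. Start from polynomial $j$-graphs within $\delta_0/2$ of $a_j^0$ in $C^{\beta'}(B)$. By Lemma~\ref{lem:charts} they are $\delta_0$-accurate.

Each block has at least $n/(C\log n)$ observations. For a large $C_{\rm stop}$ in \eqref{eq:deltan}, Proposition~\ref{prop:2} therefore applies whenever $\delta>\delta_n$, and there are at most $\log_2n$ rounds. The increments of the mismatch form a geometric series, so the mismatch stays below $C\delta_0\le\sqrt{\delta_0}/2$. With probability at least $1-C/n$ the final patches are $\delta_n$-accurate. The first $D$ coordinates of $\bigcup_j\wh a_j(B)$ then give the estimate of $\M$, and Proposition~\ref{prop:3} gives the risk bound. The exceptional event contributes at most $C/n$, because $|\wh F|\le K$.

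It remains to count operations. Phase~2 reads only finitely many numbers from each listed model: its centers, tangent bases, link values, tie points, nets and initial polynomials. The net that defines $\Xi$ has at most $CD^C$ points. To test whether $x$ lies in a band, check that $\xi\in\Xi$ and $|u|=O(\kappa)$, and then maximize two strongly concave functions of $m$ variables. The fits are second-order cone programs with $O(n)$ variables and constraints, and the grid of Phase~3 has at most $Cn^m$ points. Solving these problems to accuracy $n^{-C}$ takes polynomial time and does not affect the bounds.\qed

\subsection{General position and examples}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $P$ project onto the span of an $\eta$-net of $\M$. Then $|(I-P)q|\le\eta$ on $\M$, and by interpolation $|(I-P)v|\le C\sqrt\eta$ for unit tangent vectors $v$. Short chords are nearly tangent. So for a small constant $\eta$, the map $P$ shrinks chords and tangent vectors by a factor at most two. Let $\Phi$ list the monomials of degree at most $11$ in the coordinates of $Pq$, multiplied by a small constant. The map $q\mapsto q'=q+\eps U\Phi(q)$ is bi-Lipschitz with bounded derivatives on $\{|q|\le K\}$, which gives (A1) for its image.

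Take at most six points $q_i$ whose images are $\rho$-separated. The polynomials
\[
 \sum_iA_i(Pq)\prod_{l\ne i}|Pq-Pq_l|^2,\qquad A_i\text{ affine},
\]
interpolate arbitrary values and tangential gradients at these points, with coefficients at most $C_\rho$ times the data. For $x=Uy/\eps$,
\[
 \ip x{q'}=\ip y{\Phi(q)}+\eps^{-1}\ip y{U^\T q}.
\]
Let $\chi$ be the $C^2$ norm of $q\mapsto U^\T q$ on $\M$. It vanishes in case (i). In case (ii) each column of $U$ has the law of $G/|G|$, so $\chi\to0$ in probability by Lemma~\ref{lem:gauss}(a). Suppose $\chi$ is small in terms of $\rho_0$ and $\eps$. Then, by a Neumann series, the linear functions $\ip x{q'}$ also interpolate arbitrary data, with $|x|$ at most $C_{\rho,\eps}$ times the data. Pairing them with $\sum_i(\alpha_iq_i'+v_i)$ proves (A4)(b).

For (A4)(a), put $d(q)=\min_{i=1,2}|q-q_i|$. Choose $x_1$ so that $\ip{x_1}{q'}-|q'|^2/2$ and its gradient vanish at $q_1$ and $q_2$. This function is at most $C_{\rho,\eps}d(q)^2$. Next choose $x_2$ so that $\ip{x_2}{q'}$ and its gradient vanish at both points, and so that it is within $C_{\rho,\eps}\chi$ in $C^2$ of $-|Pq-Pq_1|^2|Pq-Pq_2|^2$. For small $\chi$ it is at most $-\rho^2d(q)^2/C$. Then $x_1+Tx_2$ is a tie point for a large constant $T=T(\rho,\eps)$.
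\end{proof}

The same argument with trigonometric polynomials verifies (A4) for every curve $t\mapsto(c_le^{ilt})_{l}$ with $c_1,\dots,c_6\ne0$. These curves are the translates of a periodic template whose first six Fourier coefficients do not vanish.

\begin{remark}[The exponent $k_0$ and the role of (A4)]\label{rem:necessity}
Take the curve above with $l\le6$, placed in $\R^D$ by an unknown rotation. Let $f=\cos Nt$ and $X=G$, with independent noise. The law of $(X,Y)$ is invariant under the rotation that shifts $t$ by $2\pi/N$. For a polynomial $\psi$ of degree below $N/6$, averaging over these $N$ shifts is the same as averaging over all shifts. The average is independent of the phase of $\Pi_\M X$. Hence $\E[\psi(X)\mid Y]=\E\psi(X)$, and the generative leap $k^\star$ of \cite{DLB} is at least $N/6$. By \cite[Theorem~1]{DLB}, polynomial tests of degree $O(\log^2D)$ cannot detect the hidden directions from $O(D^{k^\star/2-\eps})$ observations. In that framework no universal exponent $k_0$ is possible.

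Now take the torus $S^1\times S^1\subset\R^4$, which violates (A4), and $f=\cos t_1+N^{-s}\cos Nt_2$. The other assumptions hold with $K$ independent of $N$. The same calculation shows that the second plane has leap at least $N$. In the same framework, without (A4) no exponent works even for a fixed $K$.
\end{remark}

\section{Statistical learnability and minimax rate}\label{app:B}

\subsection{Proof of the upper bound}

We follow the entropy argument of \cite[Appendix~C]{WM}, with Lemma~\ref{lem:margin} in place of their stability bound in the tube. Under (A1) and (A3), $\M$ is the union of at most $C$ images of the unit cube under maps $\Gamma_j$ with $\|\Gamma_j\|_{C^\beta}+\|f\circ\Gamma_j\|_{C^s}\le C$. Quantize the Taylor coefficients of the $\Gamma_j$ on a grid of mesh $\delta^{1/\beta}/C$, and use the usual nets of H\"older balls for $f\circ\Gamma_j$. This divides the class into groups in which the maps agree within $\delta$ and the links within $\eps$. The logarithm of the number of groups is at most
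\[
 CD\delta^{-m/\beta}\log(e/\delta)+C\eps^{-m/s}.
\]
By Lemma~\ref{lem:margin}, two regression functions in one group are at squared $L^2(P_X)$ distance at most $C\eps^2+C\delta\log^{3/2}(e/\delta)$. Apply (LS2) to one representative of each group, with $\delta=(D/n)^{\beta/(\beta+m)}$ and $\eps=n^{-s/(2s+m)}$. This proves Theorem~\ref{thm:minimax}(a).\qed

\subsection{Proof of the lower bound}

By Proposition~\ref{prop:generic}(i), there is a smooth manifold $\M_\circ\subset\R^{D_\circ}$ that satisfies (A4) for every $\rho_0$. Fix a smooth nonconstant link $f_\circ$ on it. Let $D\ge2D_\circ+2$ and $d=D-D_\circ-1$. For $\eta:\M_\circ\to\R^d$, put
\[
 \M_\eta=\big\{\big(q,\ \eta(q),\ \sqrt{1-|\eta(q)|^2}\big):q\in\M_\circ\big\}\subset\R^D,
\]
and give it the link $f_\circ(q)$. Suppose that $\eta$ is bounded in $C^\beta$ and small in $C^1$. Then these models satisfy (A1), (A3) and (A5) with a common $K_0$. They also satisfy (A4) with a common $\Omega_0$. Indeed, part (b) follows by projecting onto $\R^{D_\circ}$. For part (a), the added coordinates increase every squared distance from a point of $\R^{D_\circ}$ by exactly one, so tie points remain tie points.

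Use the model $\eta=0$ as the pilot in Appendix~\ref{app:phase2}, with $\wh a=a^0$, and consider the band $(1,2)$.

\paragraph{The manifold term.}
Partition $B$ into $N\asymp_r\delta^{-m/\beta}$ cells of side comparable to $\delta^{1/\beta}$. Let $\chi_I$ be rescaled copies of a smooth bump, supported in $I$ and equal to one on its middle half. For unit vectors $v_I\in\R^d$, let $\eta_v=\delta\sum_I\chi_Iv_I$ in the coordinates of the first patch, and $\eta_v=0$ elsewhere.

There are at least $\max\{2,e^{d/C}\}$ unit vectors at mutual distances at least one. By the Gilbert--Varshamov bound, there are $e^{dN/C}$ choices of $v$ such that any two have $|v_I-v_I'|\ge1$ on a quarter of the cells.

For small $\delta$, the patches $\wh a$ are $2\delta$-accurate for each of these models, with $H$ the identity. The true patches $a,a'$ of two models differ by $\eta_v-\eta_{v'}$, which is orthogonal to $L(z)$. So $d_{a,a'}(z)\ge\delta$ on a fixed fraction of $B^2$. At such $z$, Lemma~\ref{lem:disagree} shows that the two scores have opposite signs with $\nu$-probability at least $1/C$. Choose $r$ and $\delta_0$ so that the errors in Lemma~\ref{lem:labels} are small compared with this constant and with $|f_1-f_2|$. Then $|F_v-F_{v'}|\ge1/C$ on a set of probability at least $\delta/C_r$. Lemma~\ref{lem:margin} gives the reverse bound. With $r$ now fixed,
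\[
 \delta/C\le\|F_v-F_{v'}\|_{L^2(\gamma)}^2\le C\delta\log^{3/2}(e/\delta).
\]
The Kullback--Leibler divergence between two samples is $n/2$ times this squared distance. By Fano's inequality \cite[Theorem~2.5]{Tsybakov}, the risk is at least $\delta/C$ whenever
\[
 n\delta\log^{3/2}(e/\delta)\le D\delta^{-m/\beta}/C .
\]
This holds when $\delta$ is a small constant times $(D/n)^{\beta/(\beta+m)}\log^{-3/2}(en)$.

\paragraph{The link term.}
Keep $\eta=0$ and fix the band width. In the proof of Lemma~\ref{lem:labels} we now have $e=0$. So for every $z$, with $\nu$-probability at least $1/4$, the point $\Pi_\M x$ has coordinate $w$ in the first patch. By Lemma~\ref{lem:band}, the law of $\Pi_\M X$ dominates a constant multiple of Lebesgue measure on that patch.

Divide the patch into cubes of side $h\asymp n^{-1/(2s+m)}$. At least half of them have probability at most $Ch^m$. On each of these, either add to $f_\circ$ a smooth bump of height $h^s/C$ or leave it unchanged. After enlarging $K_0$, all the resulting links satisfy (A3) and (A5). Changing one bump changes $F$ by a squared distance comparable to $h^{2s+m}\asymp1/n$. Assouad's lemma \cite[Theorem~2.12]{Tsybakov} bounds the risk below by $h^{2s}/C$. Together the two bounds prove Theorem~\ref{thm:minimax}(b).\qed

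\end{document}
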